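# ON THE SELF-LEARNING OF TWO CATEGORIES UNDER FINITE-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A classifier that learns without a teacher sees patterns but never their categories. If the patterns are independent it sees only a mixture, which can be resolved only when the class distributions are confined to a suitable family [18]. Tanaka [16] took up the case of dependent patterns. With a teacher, he approximated the Bayes decision function by stochastic approximation. Without one, he used the modes of the limiting mixture density in its place. In his examples the dependence dies out as time goes on.

It was found much later that persistent dependence can identify the class distributions. Suppose that the categories form a first-order Markov chain with an invertible transition matrix. Then linearly independent class distributions are identified ([2], [9]), and so are merely distinct ones [1]. Related results hold for translation families [10]. These theorems for general class distributions do not reach chains of higher order, since the recoded chain has repeated class distributions and may have a singular transition matrix. For random fields, moment and likelihood estimators have been studied in parametric families ([8], [6]). For an arbitrary source, uncertainty about the channel generally rules out optimal denoising [11].

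This paper shows that for two categories no rank condition is needed. We let the categories form a stationary Markov field of finite but unknown range on $\mathbb Z^d$. For $d=1$ this includes every stationary chain of finite order. Given the categories, the patterns are drawn independently from two distinct and otherwise arbitrary distributions. The categories are named by the order of the class means of one bounded feature. We prove the following.

1. **The law of the patterns and the prior probability of the categories determine the model if and only if the categories are dependent** (Theorem 4.1). Any dependence suffices, and forbidden configurations are allowed.
2. A dependent binary Markov field, passed through a binary channel with positive entries and distinct rows, is never a Markov field of finite range (Theorem 4.2). That hidden Markov models are generally not Markov is familiar [14]; here there is no exception.
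3. Among fields without forbidden configurations, a dependent model is always locally identified without the prior probability. It is globally identified if its outermost coupling has one sign, or is nonzero on both constant backgrounds (Theorem 4.3). This covers all such fields that are attractive or have only pair interactions, and all such chains of order at most two.
4. One algorithm attains the Bayes error with probability one for every ergodic dependent field, given an estimate of the prior probability that converges, however slowly. A variant needs no such estimate in the globally identified cases of item 3 (Theorem 5.1). Without forbidden configurations, the class means are learned from $n^d$ patterns with error $O(n^{-d/2}\log^2n)$, under no mixing assumption (Theorem 5.2).

The first statement fails for three categories, for fields of period two, and if fields of infinite range are admitted. One question is left open: whether the prior probability can be dispensed with for every dependent field.

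The proof shows that after some finite configuration a single distant site acts as a teacher. We then confront a left teacher of one explanation of the data with a right teacher of another. This is related to the simultaneous diagonalization of Chang [5], to the transfer of local operators in [15], and to Hedlund's proof [13] that the one-sided shift on two symbols has only trivial automorphisms. We also use Dobrushin's induction [7], duplicated variables as in [12], Besag's coding sets [4], and the loss estimate of universal denoising [17].

Section 2 contains three lemmas, and Section 3 sets up the model. Identification is treated in Section 4 and learning in Section 5.

## § 2. Preliminaries.

The sites are the points of $\mathbb Z^d$, with the lexicographic order $\prec$. Put $B_r=[-r,r]^d\cap\mathbb Z^d$ and $\Theta=\{1,2\}$. A *configuration* $\eta$ assigns labels in $\Theta$ to a finite set of sites, its support. The indicator that a field $\theta$ agrees with $\eta$ is written $1_\eta$.

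A *category field* is a stationary law $\mu$ on $\Theta^{\mathbb Z^d}$ such that $0<\mu(\theta_0=1)<1$ and, for some $r$ and some function $q$,

$$\mu(\theta_0=a\mid\theta_u,\ u\ne0)=q(a\mid\theta_{B_r\setminus\{0\}})\quad\text{a.s.}\tag{2.1}$$

It is *dependent* if it is not a product measure. It is *positive* if every configuration has positive probability.

For a positive field, let $\kappa=\min q>0$, and let $N$ be the set of sites on which $q$ actually depends. As is well known, the conditional law on a finite set $T$, given all other labels, depends only on the labels in $T+N$. For $u\ne0$ put

$$J_u=\log\frac{\mu(1,1,\xi)\,\mu(2,2,\xi)}{\mu(1,2,\xi)\,\mu(2,1,\xi)},\tag{2.2}$$

where the first two arguments are the labels at $0$ and $u$, and $\xi$ is a configuration on the rest of a large box. This quantity can be computed from (2.1) at the site $0$, and also at the site $u$. Hence $u\in N$ exactly when $J_u\not\equiv0$, the set $N$ is symmetric, and $J_u$ depends only on the labels in $N\cap(u+N)$.

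If the field is also dependent, let $v$ be the last site of $N$. We call $J=J_v$ the *outermost coupling*. Since $N$ lies between $-v$ and $v$, the function $J$ depends only on sites strictly between $0$ and $v$.

A *left teacher* $(i,\eta,w)$ consists of

- a site $i\prec0$;
- a configuration $\eta$ of positive probability, whose support precedes $0$ and omits $i$;
- real functions $w_1,w_2$ on $\Theta$ with $w_1+w_2=1$,

such that

$$E[\,1_\eta\,w_a(\theta_i)\mid\theta_u,\ u\ne i\,]=1_\eta\,1\{\theta_0=a\}\quad\text{a.s.},\qquad a=1,2.\tag{2.3}$$

A *right teacher* is defined with the order reversed.

LEMMA 1. *Every dependent category field has a left teacher and a right teacher. If the field is positive, the left teacher may be built on any configuration on $N\setminus\{v\}$ at which $J\ne0$, translated by $-v$.*

PROOF. Let the field be positive, and let $J\ne0$ at a configuration $\eta$ on $N\setminus\{v\}$. Write $b$ for the label at $v$. The matrix $(q(c\mid\eta,b))_{c,b}$ is invertible, so the equations

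$$\sum_c w_a(c)\,q(c\mid\eta,b)=1\{b=a\},\qquad b=1,2,$$

have a unique solution $w_a$, and $w_1+w_2=1$. Translation by $-v$ gives (2.3) with $i=-v$.

If the field is not positive, choose a configuration of probability zero with the fewest sites. It has at least two. Translate it so that its last site is $0$, and let $\eta$ be its restriction to the other sites. Then $\mu(\eta)>0$, and $\eta$ forces one label $c$ at $0$. Take any site $i\prec0$ outside its support, and the constant functions $w_a=1\{a=c\}$.

Right teachers are obtained by the reflection $t\mapsto-t$. ∎

LEMMA 2. *Let $\mu$ be positive and put $\delta=\kappa\,3^{-|N|}/2$. Let $\eta$ have support $T$. For $t\in T$, let $\psi_t$ be a real function on $\Theta$ that equals $1$ at $\eta_t$ and has modulus at most $\delta$ at the other label. Then*

$$E\Big[\prod_{t\in T}\psi_t(\theta_t)\Bigm|\theta_u,\ u\notin T\Big]\ge(\kappa/2)^{|T|}.\tag{2.4}$$

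PROOF. Fix the outside labels, and let $p$ be the conditional law on $\Theta^T$. For $S\subset T$ and $\xi\in\Theta^{T\setminus S}$ put

$$Z(S,\xi)=\sum_{\sigma\in\Theta^S}p(\sigma\xi)\prod_{t\in S}\psi_t(\sigma_t).$$

We show by induction on $|S|$ that $Z(S,\xi)>0$, and that for each $t\in S$

$$\tfrac12\le Z(S,\xi)\big/Z(S\setminus\{t\},\xi\eta_t)\le\tfrac32 .$$

The case $S=\emptyset$ is clear. Otherwise write $Z(S,\xi)=Z_1+\psi Z_2$, where $|\psi|\le\delta$, and $Z_1,Z_2$ are the sums over $S\setminus\{t\}$ with the label at $t$ fixed to $\eta_t$ and to the other label.

In both sums fix the sites of $S\cap(t+N)$, one at a time, to their labels in $\eta$. By induction, each original sum lies between $2^{-|N|}$ and $(3/2)^{|N|}$ times the resulting one. All neighbors of $t$ are now fixed, so by (2.1) the resulting sums have ratio at most $1/\kappa$. Thus $0<Z_2\le3^{|N|}Z_1/\kappa$, and $|\psi Z_2|\le Z_1/2$. This completes the induction.

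The left side of (2.4) is therefore at least $2^{-|T|}p(\eta)$, and $p(\eta)\ge\kappa^{|T|}$. ∎

For the last lemma, fix integers $r_n\to\infty$ and numbers $\varepsilon_n$ with

$$|B_{r_n}|\log r_n=o(\log\log n),\qquad\varepsilon_n=n^{-d/2}\log n.\tag{2.5}$$

The symbol $L_n$ denotes a factor of size $(\log n)^{o(1)}$, which may change from line to line. For every constant $C\ge1$, the number $(Cr_n)^{C|B_{r_n}|}$ is such a factor. For a function $Y$ of a random field, $E_nY$ denotes the average of its translates by all $t$ such that $t+B_{r_n}\subset\{1,\dots,n\}^d$.

LEMMA 3. *Let $(\omega_t)$ be a stationary random field. For each $n$ let $\mathcal Y_n$ be a fixed family of at most $n^C$ functions of $(\omega_u)_{u\in B_{2r_n}}$, all bounded by $L_n$. Suppose that each has conditional expectation zero given $(\omega_u)_{u\notin B_{2r_n}}$. Then, with probability one, $\max_{Y\in\mathcal Y_n}|E_nY|\le\varepsilon_n$ for all large $n$.*

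PROOF. Divide the sites into residue classes modulo $4r_n+1$. Within a class the translates of $B_{2r_n}$ are disjoint, so the translates of $Y$, in any fixed order, are martingale differences. Each class contains at least $n^d/L_n$ terms. By Azuma's inequality [3], a class average exceeds $\varepsilon_n$ in modulus with probability at most $2\exp\{-(\log n)^{2-o(1)}\}$. This remains summable after a union over the classes and over $\mathcal Y_n$. Finally, $E_nY$ is a convex combination of the class averages. ∎

## § 3. The Model and the Bayes decision rule.

Let the pattern space $X$ carry a countably generated $\sigma$-field. A *model* $(\mu,F_1,F_2)$ consists of a category field and two distinct probability measures on $X$. The labels $\theta$ have law $\mu$. Given $\theta$, the patterns $x_t$ are independent, and $x_t$ has law $F_{\theta_t}$. The *prior probability* is $\pi=\mu(\theta_0=1)$.

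Given all the patterns $x$, the Bayes rule at the site $0$ follows the sign of

$$D=P(\theta_0=1\mid x)-P(\theta_0=2\mid x).\tag{3.1}$$

Its error probability is $R^*=(1-E|D|)/2$.

Write $F_a(g)=\int g\,dF_a$. We say that a function $\varphi:X\to[0,1]$ *names* the categories if

$$z_1=F_1(\varphi)<z_2=F_2(\varphi).$$

Such a function exists because $F_1\ne F_2$. Put $y_t=\varphi(x_t)$, $m=Ey_0$, and $y^S=\prod_{t\in S}y_t$. A *polynomial* will always mean a finite linear combination of the $y^S$, so that it is affine in each variable.

For any pair $\zeta=(\zeta_1,\zeta_2)$ with $\zeta_1<\zeta_2$, define

$$e_1^\zeta(y)=\frac{\zeta_2-y}{\zeta_2-\zeta_1},\qquad e_2^\zeta(y)=\frac{y-\zeta_1}{\zeta_2-\zeta_1},\qquad e^\zeta_\xi=\prod_te^\zeta_{\xi_t}(y_t),\qquad\mu^\zeta(\xi)=E\,e^\zeta_\xi .\tag{3.2}$$

Here $\xi$ is a configuration, and the product runs over its support. The signed masses $\mu^\zeta(\xi)$ are consistent and stationary, they are determined by the law of the patterns, and $\mu^z=\mu$. Interpolation in each variable gives, for a polynomial $P$ in the variables of $S$,

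$$EP=\sum_{\xi\in\Theta^S}\mu^\zeta(\xi)\,P\big((\zeta_{\xi_t})_{t\in S}\big).\tag{3.3}$$

In particular, $\mu^\zeta$ is a product measure exactly when $Ey^S=m^{|S|}$ for all $S$. This condition does not involve $\zeta$.

We call $\zeta$ *admissible* if $\mu^\zeta$ is a category field. Then $\zeta_1<m<\zeta_2$, and the prior probability of $\mu^\zeta$ is

$$\pi(\zeta)=(\zeta_2-m)/(\zeta_2-\zeta_1).\tag{3.4}$$

The problem of identification reduces to finding the admissible pairs. Indeed, let $\mu$ be dependent. By taking a smallest set for which $Ey^S\ne m^{|S|}$, we find a set $S\not\ni0$ with $\operatorname{Cov}(y_0,y^S)\ne0$. Any bounded $g$ can be written as

$$g=\alpha+\beta\varphi+\tilde g,\qquad F_1(\tilde g)=F_2(\tilde g)=0.\tag{3.5}$$

The variable $\tilde g(x_0)$ has mean zero and is uncorrelated with $y^S$. Therefore

$$F_a(g)=Eg(x_0)+(z_a-m)\,\frac{\operatorname{Cov}(g(x_0),y^S)}{\operatorname{Cov}(y_0,y^S)}.\tag{3.6}$$

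Now let $(\nu,G_1,G_2)$ be any model with the same law of the patterns. The numbers $\zeta_a=G_a(\varphi)$ are distinct, because the covariance of $y_0$ and $y^S$ is not zero. We name its categories so that $\zeta_1<\zeta_2$. Then $\nu=\mu^\zeta$, and (3.6) holds with $G_a,\zeta_a$ in place of $F_a,z_a$. So $\zeta$ is admissible, $\nu$ is dependent, and the two models coincide exactly when $\zeta=z$.

## § 4. Identification of the categories.

Let $\mu$ be dependent and $\zeta$ admissible. Choose a left teacher $(i,\eta,w)$ of $\mu^z$ and a right teacher $(j,\eta',w')$ of $\mu^\zeta$. Express them through the patterns by

$$h_a=e^z_\eta\sum_cw_a(c)\,e^z_c(y_i),\qquad h'_b=e^\zeta_{\eta'}\sum_cw'_b(c)\,e^\zeta_c(y_j).$$

Thus $h_1+h_2=e^z_\eta$ and $h'_1+h'_2=e^\zeta_{\eta'}$. By (2.3) and (3.3), every polynomial $P$ in the variables at sites $t\succeq0$ satisfies

$$E[h_aP]=\int1_\eta\,1\{\theta_0=a\}\,P\big((z_{\theta_t})_t\big)\,d\mu^z.\tag{4.1}$$

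It follows that $E[h_a(y_0-z_a)h'_b]=0$. The same argument for the right teacher gives $E[h_a(y_0-\zeta_b)h'_b]=0$. Subtracting, we obtain

$$(z_a-\zeta_b)\,E[h_ah'_b]=0,\qquad a,b=1,2.\tag{4.2}$$

If $z$ and $\zeta$ have no coordinate in common, summation over $a$ and $b$ gives

$$E\big[e^z_\eta\,e^\zeta_{\eta'}\big]=0.\tag{4.3}$$

LEMMA 4. *Let $\mu$ be dependent and $\zeta$ admissible.*

*(i) The inequalities $\zeta_1<z_1<z_2<\zeta_2$ are impossible.*

*(ii) If $\mu^z$ is positive and $\zeta_1\le z_1<z_2\le\zeta_2$, then $\zeta=z$.*

*Both statements also hold with $z$ and $\zeta$ exchanged.*

PROOF. In case (i) all the numbers $e^\zeta_b(z_a)$ exceed some $c>0$. By (3.3), the left side of (4.3) is then at least $\mu^z(\eta)$ times a power of $c$. This is a contradiction.

In case (ii) these numbers are nonnegative, and for each $b$ at least one of them is positive. Since $\mu^z$ is positive, (4.1) gives $E[h_ae^\zeta_{\eta'}]>0$ for each $a$. Hence $E[h_ah'_b]\ne0$ for some $b$, and (4.2) puts $z_a$ in $\{\zeta_1,\zeta_2\}$. So $\zeta=z$.

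Of the pair $z$ we have used only its admissibility, so the two pairs may be exchanged. ∎

THEOREM 4.1. *Among the models named by $\varphi$, a model is the only one with its law of the patterns and its prior probability if and only if its category field is dependent. In the independent case these data do not even determine the decision function $D$.*

PROOF. Let $\mu$ be dependent, and let $\zeta$ be admissible with $\pi(\zeta)=\pi$. By (3.4), there is $\lambda>0$ such that $\zeta_a-m=\lambda(z_a-m)$ for both $a$. Lemma 4(i) excludes $\lambda>1$ and $\lambda<1$. Hence $\zeta=z$, and the model is unique by Section 3.

Let $\mu$ be independent. Put $F=\pi F_1+(1-\pi)F_2$, and $G_a=F+\lambda(F_a-F)$ with $0<\lambda<1$. The model $(\mu,G_1,G_2)$ has the same law of the patterns and the same prior probability, and it is named by $\varphi$. In this model the variable $P(\theta_0=1\mid x)-\pi$ is multiplied by $\lambda$. That variable is not almost surely zero, since $F_1\ne F_2$. ∎

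THEOREM 4.2. *Let the labels of a dependent category field be passed independently through a $2\times2$ stochastic matrix with positive entries and distinct rows. Then the output is not a Markov field of finite range. If the input field is positive, the same holds for every stochastic matrix with distinct rows other than a permutation matrix.*

PROOF. Regard the output symbols as patterns, and let $\varphi$ be the indicator of one symbol, chosen so that $z_1<z_2$. Up to the names of the symbols, the output law is $\mu^\zeta$ with $\zeta=(0,1)$. Lemma 4 shows that this pair is not admissible. ∎

We now remove the knowledge of the prior probability. Write $J(\mathbf 1)$ and $J(\mathbf 2)$ for the values of the outermost coupling on the two constant configurations.

THEOREM 4.3. *Let $\mu$ be positive and dependent.*

*(i) Some neighborhood of $z$ contains no other admissible pair, whatever the range of the corresponding field.*

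*(ii) Suppose that*

$$J\ge0\ \text{everywhere},\quad\text{or}\quad J\le0\ \text{everywhere},\quad\text{or}\quad J(\mathbf 1)J(\mathbf 2)\ne0.\tag{4.4}$$

*Then the law of the patterns alone determines the model, up to the names of the categories, among all models with a positive category field.*

PROOF. (i) There is a neighborhood $\mathcal O$ of $z$ in which $e^\zeta_c(z_c)\ge1/2$, and $|e^\zeta_c(z_{c'})|\le\delta\,e^\zeta_c(z_c)$ for $c'\ne c$. Here $\delta$ is the constant of Lemma 2.

Let $\zeta\in\mathcal O$. Let $\eta'$ be any configuration supported after $0$, and let $B$ be a box containing $0$, $i$ and the supports of $\eta$ and $\eta'$. Integrate out the patterns, use (2.3), and apply Lemma 2 to the normalized factors. This gives

$$E\big[h_a\,e^\zeta_{\eta'}\bigm|\theta_u,\ u\notin B\big]\ge(\kappa/4)^{|B|}.\tag{4.5}$$

If $\zeta$ is admissible, (4.2) and (4.5) put each $z_a$ in $\{\zeta_1,\zeta_2\}$. So $\zeta=z$.

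(ii) Suppose that $\zeta\ne z$ is admissible and that $\mu^\zeta$ is positive. Both intervals $[z_1,z_2]$ and $[\zeta_1,\zeta_2]$ contain $m$ in their interiors, and by Lemma 4(ii) neither contains the other. Replacing $\varphi$ by $1-\varphi$ and exchanging the names preserves (4.4). We may therefore assume

$$\zeta_1<z_1<\zeta_2<z_2.\tag{4.6}$$

First let $J(\mathbf 1)\ne0$. By Lemma 1 we may take $\eta\equiv1$. Both numbers $e_1^z(\zeta_b)$ are positive. Expanding the left side of (4.3) by (3.3) in the pair $\zeta$, we find that it is positive. This is a contradiction.

Next let $J$ have one sign. Put

$$\alpha_1=-e^z_2(\zeta_1)\,e^z_2(\zeta_2),\qquad\alpha_2=e^z_1(\zeta_1)\,e^z_1(\zeta_2).$$

Both numbers are positive by (4.6). The function $\sum_a\alpha_ae^z_a(y)e^z_a(y')$ is affine in each variable, and it vanishes at $(\zeta_1,\zeta_2)$ and $(\zeta_2,\zeta_1)$. Hence there are real $\beta_1,\beta_2$ with

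$$\sum_a\alpha_a\,e^z_a(y)\,e^z_a(y')=\sum_b\beta_b\,e^\zeta_b(y)\,e^\zeta_b(y').\tag{4.7}$$

Choose $r$ such that both fields satisfy (2.1), and $\ell\ge2$ with $\ell v\notin B_r$. Let $U$ be a box containing $kv+B_r$ for $0\le k\le\ell$, and put

$$V=U\setminus\{0,v,\dots,\ell v\},\qquad\Pi=\prod_{k=1}^{\ell-1}e_1^\zeta(y_{kv}).$$

On polynomials $P$ in the variables of $V$, consider the quadratic form

$$\Gamma(P)=E[\Pi P]\,E[y_0y_{\ell v}\Pi P]-E[y_0\Pi P]\,E[y_{\ell v}\Pi P].$$

Changing from the basis $1,y$ to the basis $e^\zeta_1,e^\zeta_2$ gives

$$\Gamma(P)=(\zeta_2-\zeta_1)^2\det\Big(E\big[e^\zeta_a(y_0)\,e^\zeta_b(y_{\ell v})\,\Pi P\big]\Big)_{a,b}.\tag{4.8}$$

The same formula holds with $z$ in place of $\zeta$, the polynomial $\Pi$ being unchanged. Take the product of (4.7) over the sites of $V$, and apply the bilinear form of $\Gamma$. We obtain

$$\sum_{\xi\in\Theta^V}\Big(\prod_{t\in V}\alpha_{\xi_t}\Big)\Gamma(e^z_\xi)=\sum_{\xi\in\Theta^V}\Big(\prod_{t\in V}\beta_{\xi_t}\Big)\Gamma(e^\zeta_\xi).\tag{4.9}$$

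Every term on the right is zero. Indeed, the entries of the matrix in (4.8) are then $\mu^\zeta$-probabilities of configurations on $U$ that differ only at $0$ and $\ell v$. Since $\ell v\notin B_r$, the matrix has rank one by (2.1).

On the left, fix $\xi$, and let $c_0,\dots,c_\ell$ be the labels at $0,v,\dots,\ell v$. The sites $2v,3v,\dots$ lie outside $N$. So the mixed second difference of $\log\mu(\xi,c_0,\dots,c_\ell)$ in $c_k$ and $c_{k'}$ vanishes whenever $|k-k'|\ge2$. Consequently

$$\mu(\xi,c_0,\dots,c_\ell)=\prod_{k=0}^{\ell-1}K_k(c_k,c_{k+1})$$

for matrices $K_k$ with positive entries. The sign of $\det K_k$ is that of the translate of $J$ by $kv$, evaluated at $\xi$.

The matrix in the $z$-form of (4.8) equals

$$K_0\,\Delta\,K_1\cdots\Delta\,K_{\ell-1},\qquad\Delta=\operatorname{diag}\big(e^\zeta_1(z_1),\,e^\zeta_1(z_2)\big),$$

and $\det\Delta\ne0$ by (4.6). Since $J$ has one sign, all nonzero terms on the left of (4.9) have the same sign.

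Finally, the $k$-th translate of $J$ depends only on sites strictly between $kv$ and $(k+1)v$. These sets of sites are disjoint, so some $\xi$ makes all the translates nonzero. The left side of (4.9) is therefore not zero, which is a contradiction. ∎

Condition (4.4) holds for pair interactions, because $J$ is then constant. It holds for attractive fields, in which $q(2\mid\cdot)$ is nondecreasing in each neighbor, because then $J\ge0$. It also holds for every positive dependent chain of order at most two, since $J$ then depends on at most one label.

EXAMPLE 4.1. Theorem 4.1 is false for three categories. Let $\theta$ be the stationary chain on $\{1,2,3\}$ with the transition matrix

$$Q=\frac18\begin{pmatrix}1&5&2\\5&1&2\\2&2&4\end{pmatrix}.$$

This matrix is invertible, and its stationary law is uniform. Obtain $\theta'$ by exchanging the labels $2$ and $3$ independently at each site with probability $\rho\in(0,1/2)$.

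The block of $Q$ on $\{2,3\}$ has rank one. Hence, given the positions of the label $1$, the other labels are independent, and the law of each depends only on which of its two neighbors equal $1$. It follows that $\theta'$ is a Markov field of range two, again with uniform marginals.

For any linearly independent $G_1,G_2,G_3$, put

$$F_1=G_1,\qquad F_2=(1-\rho)G_2+\rho G_3,\qquad F_3=\rho G_2+(1-\rho)G_3.$$

The models $(\theta,F)$ and $(\theta',G)$ generate the same law of the patterns and have the same prior probabilities.

EXAMPLE 4.2. Stationarity and finite range are also needed. Let the pairs $(\theta_{2t},\theta_{2t+1})$ be independent copies of a dependent binary pair with uniform marginals. Symmetric noise produces another field of this form, with the same marginals. Thus Theorems 4.1 and 4.2 fail for fields of period two.

If stationary fields of infinite range are admitted, start from any category field. Resample each label from $(\pi,1-\pi)$ with a small probability, and draw the patterns according to the new labels. The old and the new labels then give two explanations with the same prior probability.

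## § 5. Pattern classification by self-learning.

We observe $x_t$ for $t\in\{1,\dots,n\}^d$, and we are given a function $\varphi$ that names the categories. Nothing is known about the range of the field. Put $\mu_n^\zeta(\xi)=E_ne^\zeta_\xi$. Formula (3.3) remains true with $E_n$ and $\mu_n^\zeta$ in place of $E$ and $\mu^\zeta$. The algorithm has three steps.

**Step 1: the class means.** A *candidate of level $r$* consists of

- a pair $\zeta\in[0,1]^2$ with $\zeta_2-\zeta_1\ge1/r$;
- a conditional probability $q'$ of one label given a configuration on $B_r\setminus\{0\}$;
- a triple $(j,\eta',w')$ of the form of a right teacher, with all its sites in $B_r$, and with $w'_1+w'_2=1$ and $|w'_b|\le r$.

Form $h'_b$ from it as in Section 4. A candidate is *accepted* if $r\le r_n$ and the following hold for all $\xi\in\Theta^{B_{r_n}}$, all $S\subset B_{r_n}$ preceding $0$, and $b=1,2$:

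$$\mu_n^\zeta(\xi)\ge-\varepsilon_n,\qquad\mu_n^\zeta(\eta')\ge1/r,\tag{5.1}$$

$$\big|\mu_n^\zeta(\xi)-q'(\xi_0\mid\xi_{B_r\setminus\{0\}})\,\mu_n^\zeta(\xi_{B_{r_n}\setminus\{0\}})\big|\le\varepsilon_n,\tag{5.2}$$

$$\big|E_n[\,y^S(y_0-\zeta_b)h'_b\,]\big|\le\varepsilon_n.\tag{5.3}$$

We select an accepted candidate by one of two rules, and call its pair $\hat\zeta$.

*Rule A.* Given an estimate $p_n$ of $\pi$, minimize $|E_ne_1^\zeta(y_0)-p_n|$.

*Rule B.* Among the accepted candidates with $q'\ge1/r$, take one of least level.

Ties are broken measurably. If no candidate is available, put $\hat\zeta=(0,1)$.

**Step 2: the class distributions.** Let $\operatorname{Cov}_n$ be the covariance under $E_n$. Let $\hat S\subset B_{r_n}\setminus\{0\}$ maximize $|\operatorname{Cov}_n(y_0,y^S)|$. Following (3.6), and reading $0/0$ as $0$, put

$$\hat F_a(g)=E_ng(x_0)+(\hat\zeta_a-E_ny_0)\,\frac{\operatorname{Cov}_n(g(x_0),y^{\hat S})}{\operatorname{Cov}_n(y_0,y^{\hat S})}.\tag{5.4}$$

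**Step 3: the classifier.** Fix increasing finite partitions $\mathcal P_k$ of $X$ that generate its $\sigma$-field, with $\mathcal P_0$ trivial. Let $\mathcal C_k$ be the set of $\Theta$-valued functions of the $\mathcal P_k$-cells of $(x_u)_{u\in B_k}$. Let $k_n$ be the largest $k\le r_n$ with $|\mathcal C_k|\le n$.

For $\gamma\in\mathcal C_{k_n}$, let $A_a(\gamma)$ be the set of values of $x_0$ for which $\gamma\ne a$, the other patterns being fixed. Choose $\hat\gamma_n\in\mathcal C_{k_n}$ to minimize

$$\hat R_n(\gamma)=E_n\sum_ae_a^{\hat\zeta}(y_0)\,\hat F_a\big(A_a(\gamma)\big).\tag{5.5}$$

Each site is classified by the corresponding translate of $\hat\gamma_n$. The actual frequency of errors of a rule $\gamma$ is $R_n(\gamma)=E_n1\{\gamma\ne\theta_0\}$.

THEOREM 5.1. *Let $\mu$ be ergodic and dependent. Assume one of the following.*

*(A) Rule A is used, and $p_n\to\pi$ with probability one.*

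*(B) Rule B is used, and $\mu$ is positive and satisfies (4.4).*

*Then, for each bounded $g$, with probability one,*

$$\hat\zeta\to z,\qquad\hat F_a(g)\to F_a(g),\qquad\limsup_{n\to\infty}R_n(\hat\gamma_n)\le R^*.$$

In (A) one may take $p_n=\pi$ if this is known. One may also use the labels supplied by a teacher on a box that grows arbitrarily slowly.

PROOF. We apply Lemma 3 and the ergodic theorem to the field $(\theta_t,x_t)$, which is ergodic. All statements below hold with probability one for large $n$.

*The true candidate is accepted.* Take the pair $z$, the true $q$, a right teacher of $\mu$, and a sufficiently large fixed level $r_0$. The functions $e^z_\xi-1_\xi$ have conditional expectation zero given all the labels and the patterns outside $B_{r_n}$. The functions averaged in (5.2) and (5.3) have conditional expectation zero given the labels and patterns outside $B_{r_n}$, by (2.1) and the right-hand form of (2.3).

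Lemma 3 now gives (5.2), (5.3) and the first part of (5.1). The ergodic theorem gives the second part. In case (B) we also have $q\ge1/r_0$ for large $r_0$.

*An approximate form of (4.2).* Fix a left teacher of $\mu$, with its polynomials $h_a$. Lemma 3 gives $|E_n[h_a(y_0-z_a)y^S]|\le\varepsilon_n$ for all $S\subset B_{r_n}$ following $0$. For every accepted candidate, the absolute values of the coefficients of $h'_b$ have sum at most $L_n$. Together with (5.3), this yields, uniformly over the accepted candidates,

$$|z_a-\zeta_b|\,\big|E_n[h_ah'_b]\big|\le L_n\varepsilon_n.\tag{5.6}$$

*Consistency under Rule A.* Since the true candidate is accepted, $E_ne_1^{\hat\zeta}(y_0)\to\pi$. Any limit point $\zeta$ of $\hat\zeta$ therefore satisfies $\zeta_a-m=\lambda(z_a-m)$ for both $a$, with some $\lambda\ge0$.

Suppose that $\lambda\ne1$. Along the corresponding subsequence, all four differences $z_a-\hat\zeta_b$ stay away from zero. Summing over $a$ and $b$ in (5.6), we get

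$$\big|E_n[e^z_\eta\,e^{\hat\zeta}_{\eta'}]\big|\le L_n\varepsilon_n.\tag{5.7}$$

If $\lambda>1$, all the numbers $e^{\hat\zeta}_b(z_a)$ lie in an interval $[c,1]$ with $c>0$. Expand the average in (5.7) in the pair $z$, and use (5.1) for the true candidate. The average is at least

$$c^{|B_{r_n}|}\mu_n^z(\eta)-2^{|B_{r_n}|}\varepsilon_n,$$

and $\mu_n^z(\eta)\to\mu(\eta)>0$.

If $\lambda<1$, all the numbers $e^z_a(\hat\zeta_b)$ lie in such an interval. Expand in the pair $\hat\zeta$, and use (5.1) for the selected candidate. The average is at least

$$c^{|B_{r_n}|}/r_n-2^{|B_{r_n}|}\varepsilon_n.$$

By (2.5), both lower bounds are of size $(\log n)^{-o(1)}$, contradicting (5.7). Hence $\hat\zeta\to z$.

*Consistency under Rule B.* The selected level is at most $r_0$. Every subsequence has a further subsequence on which the level is a constant $r$, and on which $\hat\zeta$ and $q'$ converge. The limit $\zeta$ has $\zeta_2-\zeta_1\ge1/r$. By the ergodic theorem, $\mu_n^{\hat\zeta}(\xi)\to\mu^\zeta(\xi)$ for every fixed configuration $\xi$.

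Sum the first inequality of (5.1), and also (5.2), over the labels outside a fixed box. Since $2^{|B_{r_n}|}\varepsilon_n\to0$, the limit $\mu^\zeta$ is nonnegative and satisfies (2.1) with conditional probabilities at least $1/r$. It is thus a positive category field. The proof of Theorem 4.3(ii) gives $\zeta=z$.

*The class distributions.* By dependence and the ergodic theorem, $|\operatorname{Cov}_n(y_0,y^{\hat S})|$ stays bounded away from zero. Decompose $g$ as in (3.5). Lemma 3 applies to the functions $\tilde g(x_0)y^S$ with $S\subset B_{r_n}\setminus\{0\}$. Substitution in (5.4) gives

$$\hat F_a(g)=\alpha+\beta\hat\zeta_a+O(\varepsilon_n)=F_a(g)+O\big(|\hat\zeta-z|+\varepsilon_n\big).\tag{5.8}$$

This holds uniformly over any preassigned family of at most $n$ functions with a common bound. In particular, it holds uniformly over the indicators of unions of cells of $\mathcal P_{k_n}$.

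*The errors.* For $\gamma\in\mathcal C_{k_n}$, the function

$$1\{\gamma\ne\theta_0\}-\sum_ae^z_a(y_0)\,F_a\big(A_a(\gamma)\big)$$

has conditional expectation zero given all the labels and all the patterns other than $x_0$. Lemma 3, (5.8) and $\hat\zeta\to z$ therefore give

$$\max_{\gamma\in\mathcal C_{k_n}}|\hat R_n(\gamma)-R_n(\gamma)|\to0.$$

Since $k_n\to\infty$, the ergodic theorem now shows that $\limsup R_n(\hat\gamma_n)\le P(\gamma\ne\theta_0)$ for every $\gamma\in\bigcup_k\mathcal C_k$. By martingale convergence, the infimum of these probabilities is $R^*$. ∎

THEOREM 5.2. *Under the assumptions of Theorem 5.1, let $\mu$ be positive. Then, for each bounded $g$, with probability one,*

$$|\hat\zeta-z|+|\hat F_a(g)-F_a(g)|=O\big(n^{-d/2}\log^2n\big).$$

*Under Rule A this holds however slowly $p_n$ converges.*

PROOF. For $S\subset B_{r_n}$, consider the function

$$y^S-E[\,y^S\mid\theta_u,\ u\notin B_{r_n}].$$

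For large $n$ it depends only on sites in $B_{2r_n}$, so Lemma 3 applies to it. By Theorem 5.1, $\hat\zeta$ eventually lies in the neighborhood $\mathcal O$ of (4.5). Expanding the polynomial $h_ae^{\hat\zeta}_{\eta'}$ into monomials, we obtain from (4.5)

$$\sum_bE_n[h_ah'_b]=E_n\big[h_a\,e^{\hat\zeta}_{\eta'}\big]\ge(\kappa/4)^{|B_{r_n}|}-L_n\varepsilon_n.$$

Hence for each $a$ there is a $b$ with $|E_n[h_ah'_b]|\ge1/L_n$. By (5.6), $|z_a-\hat\zeta_b|\le L_n\varepsilon_n$, and consistency forces $b=a$. The assertion follows from (5.8). ∎

The function $\varphi$ can itself be found from the data. Fix functions $\varphi_1,\varphi_2,\dots$ with values in $[0,1]$ that separate probability measures. Take the first one for which the maximal covariance in Step 2 exceeds $\sqrt{\varepsilon_n}$.

If the two class means of $\varphi_l$ agree, this covariance is eventually at most $2\varepsilon_n$ by Lemma 3. If they differ, it stays away from zero. So the choice settles on the first function that separates $F_1$ from $F_2$, and the categories are named by that function. Under Rule B the algorithm then has no input other than the patterns.

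EXAMPLE 5.1. Let $d=1$, and let the categories form a nonhomogeneous chain of finite order. Suppose that its transition probabilities $q^{(n)}$ converge to strictly positive limits $q^{(\infty)}$, with

$$\sum_n\max\big|q^{(n)}-q^{(\infty)}\big|^2<\infty.$$

The likelihood ratio with respect to the stationary limiting chain is a martingale bounded in $L^2$. The law of the labels and patterns is therefore absolutely continuous with respect to the stationary one.

If the limiting chain is dependent, Theorems 5.1 and 5.2 carry over, with $R^*$ the Bayes error of the limiting model. For chains of order at most two, Rule B applies, and neither a teacher nor the prior probability is needed.

In Examples 5.1 and 5.2 of [16], the limiting chain is independent. Those classes contain the independent models themselves, so by Theorem 4.1 no algorithm learns their decision functions without a teacher.

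## References

[1] ALEXANDROVICH, G., HOLZMANN, H. and LEISTER, A.: *Nonparametric identification and maximum likelihood estimation for hidden Markov models*, Biometrika, Vol. 103, (2016), 423–434.

[2] ALLMAN, E. S., MATIAS, C. and RHODES, J. A.: *Identifiability of parameters in latent structure models with many observed variables*, Ann. Statist., Vol. 37, (2009), 3099–3132.

[3] AZUMA, K.: *Weighted sums of certain dependent random variables*, Tôhoku Math. J., Vol. 19, (1967), 357–367.

[4] BESAG, J.: *Spatial interaction and the statistical analysis of lattice systems*, J. Roy. Statist. Soc. Ser. B, Vol. 36, (1974), 192–236.

[5] CHANG, J. T.: *Full reconstruction of Markov models on evolutionary trees: identifiability and consistency*, Math. Biosci., Vol. 137, (1996), 51–73.

[6] COMETS, F. and GIDAS, B.: *Parameter estimation for Gibbs distributions from partially observed data*, Ann. Appl. Probab., Vol. 2, (1992), 142–170.

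[7] DOBRUSHIN, R. L.: *Estimates of semi-invariants for the Ising model at low temperatures*, Amer. Math. Soc. Transl. Ser. 2, Vol. 177, (1996), 59–81.

[8] FRIGESSI, A. and PICCIONI, M.: *Parameter estimation for two-dimensional Ising fields corrupted by noise*, Stochastic Process. Appl., Vol. 34, (1990), 297–311.

[9] GASSIAT, E., CLEYNEN, A. and ROBIN, S.: *Inference in finite state space non parametric hidden Markov models and applications*, Stat. Comput., Vol. 26, (2016), 61–71.

[10] GASSIAT, E. and ROUSSEAU, J.: *Nonparametric finite translation hidden Markov models and extensions*, Bernoulli, Vol. 22, (2016), 193–212.

[11] GEMELOS, G. M., SIGURJÓNSSON, S. and WEISSMAN, T.: *Universal minimax discrete denoising under channel uncertainty*, IEEE Trans. Information Theory, Vol. 52, (2006), 3476–3497.

[12] GINIBRE, J.: *General formulation of Griffiths' inequalities*, Comm. Math. Phys., Vol. 16, (1970), 310–328.

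[13] HEDLUND, G. A.: *Endomorphisms and automorphisms of the shift dynamical system*, Math. Systems Theory, Vol. 3, (1969), 320–375.

[14] KÜNSCH, H., GEMAN, S. and KEHAGIAS, A.: *Hidden Markov random fields*, Ann. Appl. Probab., Vol. 5, (1995), 577–602.

[15] MOLNÁR, A., GARRE-RUBIO, J., PÉREZ-GARCÍA, D., SCHUCH, N. and CIRAC, J. I.: *Normal projected entangled pair states generating the same state*, New J. Phys., Vol. 20, (2018), 113017.

[16] TANAKA, K.: *On the pattern classification problems by learning (I)*, Bull. Math. Statist., Vol. 14, (1970), 31–49.

[17] WEISSMAN, T., ORDENTLICH, E., SEROUSSI, G., VERDÚ, S. and WEINBERGER, M. J.: *Universal discrete denoising: known channel*, IEEE Trans. Information Theory, Vol. 51, (2005), 5–28.

[18] YAKOWITZ, S. J. and SPRAGINS, J. D.: *On the identifiability of finite mixtures*, Ann. Math. Stat., Vol. 39, (1968), 209–214.
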